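\documentclass{article}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\title{An elementary consistency proof for the post-hoc test for local dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When two variables are found to be dependent, one usually wants to know at which quantiles this happens and with what sign. The post-hoc test of Ćmiel and Gibas answers this question by comparing the empirical quantile dependence function with two critical surfaces. Its consistency was established through the exact null law of the empirical copula, a non-uniform Berry--Esseen inequality for that law, and the convergence of the estimator under alternatives.

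We replace all three by one observation: at a grid point, the error of the empirical copula is at most the sum of the errors of three binomial proportions. This holds for every copula. Under independence it confines the critical surfaces to a narrow band, and under an alternative it pushes the estimator out of that band. The proof is self-contained, assumes only continuous margins, and also covers the smoothed test.
\end{abstract}

\begin{quote}
\textit{Keywords}: Critical surfaces; Local dependence; Consistency; Quantile dependence function; Empirical copula.
\end{quote}

\tableofcontents

\section{Introduction}

A test of independence becomes much more informative when a rejection comes with a map of the regions responsible for it. Such a map is made of many local tests, so each of them must be run at a small level. It then has to be shown that the local tests still detect every fixed departure from independence.

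Several procedures of this type are available. \citet{MaMao} scan the sample space with Fisher's exact test and prove global and local consistency after a multiplicity correction. \citet{CL} build local acceptance regions for the quantile dependence function of \citet{Ledwina}, and \citet{Medovikov} develops maps of the same function on a fixed grid for time series. In goodness-of-fit testing, procedures whose local tests share a common level are studied by \citet{GLF}.

The work closest to ours is that of \citet{CG}. They test at every point of the rank grid, using the largest common local level compatible with the overall level $\alpha$. Their main theorem states that this test keeps its level and is consistent both globally and locally. Their proof, the only earlier one known to us, identifies the null law of the empirical copula as hypergeometric and applies the non-uniform normal approximation of \citet{LCM}. It then controls the changes of centring and variance, and shows by contradiction that the critical surfaces tend to zero. The convergence of the estimator under alternatives enters as a further ingredient, without proof.

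We keep their Bonferroni bound for the local level and their plan of showing that the surfaces shrink. The simplification is to treat the null hypothesis and the alternatives with the same inequality, which follows from counting. No null law has to be identified, no normal approximation is made, and no theorem on empirical copulas is quoted. The tail bound of \citet{Hoeffding} for sampling without replacement could also shorten the original proof, but that route still needs the hypergeometric law and a separate argument under alternatives. Here only binomial variables occur.

The tools themselves are classical. Comparing the empirical copula with the empirical distribution of the unobserved uniform sample is a standard device; see \citet{Deheuvels} and \citet{Segers}. The binomial tail bound is due to \citet{Chernoff} and \citet{Hoeffding}, and we include its short proof. Large deviation bounds were used to obtain consistent independence tests by \citet{GG}. \citet[Appendix A]{Sutherland} uses a concentration inequality to control a permutation quantile at level $\alpha/n^2$.

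Section~\ref{sec:surfaces} recalls the critical surfaces. Section~\ref{sec:test} describes the test and states the theorem, together with its corollary for the smoothed test. Both are proved in Section~\ref{sec:proof}.

\section{Quantile dependence function and critical surfaces}\label{sec:surfaces}

Suppose that $X$ and $Y$ have continuous distribution functions $F$ and $G$. Then $F(X)$ and $G(Y)$ are uniform on $(0,1)$. Their joint distribution function $C$ is the copula of $(X,Y)$; it is continuous, and $P(X\le x,Y\le y)=C(F(x),G(y))$ \citep{Nelsen}. Given independent copies $(X_1,Y_1),\dots,(X_n,Y_n)$ of $(X,Y)$, $n\ge2$, write $R_l$ and $S_l$ for the ranks of $X_l$ and $Y_l$. Ties have probability zero and are ignored. For $(u,v)\in(0,1)^2$ put
\[
C_n(u,v)=\frac1n\sum_{l=1}^n 1(R_l\le nu,\ S_l\le nv),\qquad w(u,v)=\sqrt{uv(1-u)(1-v)}.
\]
The quantile dependence function and its estimator are
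\[
q(u,v)=\frac{C(u,v)-uv}{w(u,v)},\qquad q_n(u,v)=\frac{C_n(u,v)-uv}{w(u,v)}.
\]
The hypothesis $H_0$ of independence says that $q\equiv0$, and the alternative $H_1$ says that $q\neq0$ somewhere in $(0,1)^2$. Under $H_0$ the two rank vectors are independent uniform permutations, so the law of $q_n$ does not depend on the margins.

Fix $\alpha\in(0,1)$ and let $\Gamma_n=\{1/n,\dots,(n-1)/n\}^2$. For $\eta\in(0,\alpha]$ and $z\in\Gamma_n$, the local critical values $L_\eta(z)$ and $U_\eta(z)$ are null quantiles:
\begin{equation}\label{eq:quantiles}
\begin{aligned}
P_{H_0}\big(q_n(z)<L_\eta(z)\big)&\le\eta/2\le P_{H_0}\big(q_n(z)\le L_\eta(z)\big),\\
P_{H_0}\big(q_n(z)>U_\eta(z)\big)&\le\eta/2\le P_{H_0}\big(q_n(z)\ge U_\eta(z)\big).
\end{aligned}
\end{equation}
Where these conditions leave a choice, we take the smallest $L_\eta(z)$ and the largest $U_\eta(z)$, that is,
\begin{equation}\label{eq:convention}
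L_\eta(z)=\min\{x: P_{H_0}(q_n(z)\le x)\ge\eta/2\},\qquad
U_\eta(z)=\max\{x: P_{H_0}(q_n(z)\ge x)\ge\eta/2\}.
\end{equation}
Call $\eta\in(0,\alpha]$ \textit{admissible} if
\[
P_{H_0}\big(\exists\, z\in\Gamma_n:\ q_n(z)<L_\eta(z)\ \text{ or }\ q_n(z)>U_\eta(z)\big)\le\alpha.
\]
The \textit{local significance level} $\eta_n=\eta_n(\alpha)$ is the supremum of the admissible numbers, and $L_{\eta_n}$, $U_{\eta_n}$ are the \textit{critical surfaces}.

\begin{proposition}\label{prop:level}
We have $\eta_n\ge\alpha/n^2$, and $\eta_n$ is admissible.
\end{proposition}

\begin{proof}
By \eqref{eq:quantiles}, each of at most $n^2$ local tests rejects under $H_0$ with probability at most $\eta$. Hence $\alpha/n^2$ is admissible. Each $q_n(z)$ takes finitely many values, so the finitely many functions of $\eta$ in \eqref{eq:convention} are left-continuous step functions. They are therefore all constant on some interval $(\eta_n-\delta,\eta_n]$, $\delta>0$. This interval contains an admissible number, so $\eta_n$ is admissible.
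\end{proof}

\begin{remark}
The original definition lists only the conditions \eqref{eq:quantiles}, but the level statement needs a convention such as \eqref{eq:convention}. Indeed, suppose that $\eta_n<\alpha$. The narrowest pair of surfaces allowed by \eqref{eq:quantiles} at $\eta_n$ equals $(L_\eta,U_\eta)$ for $\eta$ slightly above $\eta_n$, so it is crossed with null probability greater than $\alpha$. The convention serves no other purpose. The bound $\eta_n\ge\alpha/n^2$ and the limits \eqref{eq:global} and \eqref{eq:local} below are proved for every choice of quantiles satisfying \eqref{eq:quantiles}.
\end{remark}

\section{The test}\label{sec:test}

To a point $z=(a,b)\in\Gamma_n$ attach the square $Q_z=(a-\frac1{2n},a+\frac1{2n}]\times(b-\frac1{2n},b+\frac1{2n}]$. The areas of positive and negative dependence are
\[
D_n^+=\bigcup_{z\in\Gamma_n:\ q_n(z)>U_{\eta_n}(z)}Q_z,\qquad
D_n^-=\bigcup_{z\in\Gamma_n:\ q_n(z)<L_{\eta_n}(z)}Q_z .
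\]
The global test is $G_n=1(D_n^+\cup D_n^-\neq\emptyset)$. The following is Theorem~1 of \citet{CG}.

\begin{theorem}\label{thm}
For an i.i.d.\ sample from any bivariate distribution with continuous margins,
\begin{gather}
P_{H_0}\big(G_n=1\ \vee\ D_n^+\ne\emptyset\ \vee\ D_n^-\ne\emptyset\big)\le\alpha,\label{eq:size}\\
\lim_{n\to\infty}P_{H_1}(G_n=1)=1,\label{eq:global}
\end{gather}
and, for every $(u,v)\in(0,1)^2$,
\begin{equation}\label{eq:local}
\lim_{n\to\infty}P_{H_1}\big((u,v)\in D_n^+\big)=1\ \text{ if } q(u,v)>0,\qquad
\lim_{n\to\infty}P_{H_1}\big((u,v)\in D_n^-\big)=1\ \text{ if } q(u,v)<0.
\end{equation}
\end{theorem}

The smoothed test uses the cells $M_{st}=(\frac{s-1}k,\frac sk]\times(\frac{t-1}k,\frac tk]$, where $s,t\in\{1,\dots,k\}$ and $k\le n$. The statistic $q_{k,n}(M)$ of a cell $M$ is the mean of $q_n$ over $M\cap\Gamma_n$. Cells without grid points, which occur only for $k=n$, are not tested. Repeat the construction above with the statistics $q_{k,n}(M)$ in place of $q_n(z)$ and the cells $M$ in place of $Q_z$. This defines the local level, the critical surfaces and the test $(G_{k,n},D^+_{k,n},D^-_{k,n})$. The same argument then gives Corollary~1 of \citet{CG}.

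\begin{corollary}\label{cor}
If $1<k=k(n)\le n$ and $k(n)\to\infty$, then Theorem~\ref{thm} also holds for $(G_{k,n},D^+_{k,n},D^-_{k,n})$.
\end{corollary}

\section{Proof of Theorem \ref{thm} and Corollary \ref{cor}}\label{sec:proof}

The three events in \eqref{eq:size} together say that some local test rejects, so \eqref{eq:size} is the admissibility of $\eta_n$. Under $H_1$ there is a point at which $q\ne0$, so \eqref{eq:global} follows from \eqref{eq:local}. To prove \eqref{eq:local} we use the following bound, established in Section~\ref{sec:counting}.

\begin{proposition}\label{prop:main}
Let $r_n=5\sqrt{(\log n)/n}$ and $\tau_n=r_n/w$. For every distribution with continuous margins and every $n\ge2$, the event
\[
E_n=\big\{|q_n(z)-q(z)|\le\tau_n(z)\ \text{ for all } z\in\Gamma_n\big\}
\]
has probability at least $1-6/n^3$.
\end{proposition}

First apply it under $H_0$, where $q\equiv0$. For $n>12/\alpha$ and $z\in\Gamma_n$,
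\[
P_{H_0}\big(|q_n(z)|>\tau_n(z)\big)\le\frac6{n^3}<\frac{\alpha}{2n^2}\le\frac{\eta_n}2 .
\]
By \eqref{eq:quantiles}, the events $\{q_n(z)\ge U_{\eta_n}(z)\}$ and $\{q_n(z)\le L_{\eta_n}(z)\}$ have null probability at least $\eta_n/2$. Neither can be contained in $\{|q_n(z)|>\tau_n(z)\}$, and therefore
\begin{equation}\label{eq:band}
U_{\eta_n}\le\tau_n\quad\text{and}\quad L_{\eta_n}\ge-\tau_n\qquad\text{on }\Gamma_n.
\end{equation}

Now apply it under an alternative with $q(u,v)>0$. The continuous function $wq$ exceeds a positive constant on some neighbourhood $N\subset(0,1)^2$ of $(u,v)$. Since $r_n\to0$, we have $q>2\tau_n$ on $N$ for all large $n$. For these $n$, the event $E_n$ implies
\begin{equation}\label{eq:cross}
q_n\ge q-\tau_n>\tau_n\qquad\text{on }N\cap\Gamma_n .
\end{equation}
For large $n$ the point $(u,v)$ lies in a square $Q_z$ with $z\in N\cap\Gamma_n$. By \eqref{eq:band} and \eqref{eq:cross}, on $E_n$ this square is part of $D_n^+$. Thus $P_{H_1}((u,v)\in D_n^+)\ge1-6/n^3$ for all large $n$. If $q(u,v)<0$, the same steps give $q_n<-\tau_n\le L_{\eta_n}$ on $N\cap\Gamma_n$ whenever $E_n$ occurs, and the conclusion follows for $D_n^-$. This proves Theorem~\ref{thm}.\qed

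\medskip
For Corollary~\ref{cor} we average these inequalities. The proof of Proposition~\ref{prop:level} applies to any family of at most $n^2$ statistics with finitely many values, so it covers the smoothed test, and again only \eqref{eq:local} remains. Let $\bar\tau_n(M)$ be the mean of $\tau_n$ over $M\cap\Gamma_n$. Under $H_0$ the event $E_n$ implies $|q_{k,n}(M)|\le\bar\tau_n(M)$. As in \eqref{eq:band}, for $n>12/\alpha$ the upper critical value of $M$ is at most $\bar\tau_n(M)$ and the lower one is at least $-\bar\tau_n(M)$.

Suppose that $q(u,v)>0$. Since $k\to\infty$, the cell $M$ containing $(u,v)$ eventually lies in $N$. It then meets $\Gamma_n$, because its sides have length at least $1/n$. On $E_n$, averaging \eqref{eq:cross} gives $q_{k,n}(M)>\bar\tau_n(M)$, so $(u,v)\in D^+_{k,n}$. The case $q(u,v)<0$ is symmetric.\qed

\begin{remark}
The argument yields slightly more than was claimed. Since $\sum_n6/n^3<\infty$, a point with $q(u,v)\ne0$ almost surely belongs to the area of the correct sign for all large $n$. Moreover, away from the boundary of the square, \eqref{eq:band} bounds the surfaces by a multiple of $\sqrt{(\log n)/n}$. The corresponding bound in Remark~5 of \citet{CG} is $n^{-s}$ for each $s<1/2$.
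\end{remark}

\subsection{Proof of Proposition \ref{prop:main}}\label{sec:counting}

Fix $(a,b)\in\Gamma_n$ and consider four subsets of $\{1,\dots,n\}$:
\[
A=\{l:F(X_l)\le a\},\quad A'=\{l:R_l\le na\},\qquad
B=\{l:G(Y_l)\le b\},\quad B'=\{l:S_l\le nb\}.
\]
When the indices are listed by increasing $X_l$, both $A$ and $A'$ are initial segments of the list, so one contains the other. Since $\#A'=na$, they differ in exactly $|\#A-na|$ elements. Likewise $B$ and $B'$ differ in exactly $|\#B-nb|$ elements. Adding or removing one element of a set changes the size of an intersection by at most one. As $nC_n(a,b)=\#(A'\cap B')$, we obtain
\begin{equation}\label{eq:three}
n\,|C_n(a,b)-C(a,b)|\le|\#(A\cap B)-nC(a,b)|+|\#A-na|+|\#B-nb| .
\end{equation}
The counts $\#(A\cap B)$, $\#A$ and $\#B$ are binomial, with $n$ trials and success probabilities $C(a,b)$, $a$ and $b$. So each term on the right is the distance of a binomial variable from its mean.

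Let $Z$ be binomial with parameters $n$ and $p\in[0,1]$. The function $\psi(t)=\log(1-p+pe^t)$ satisfies $\psi(0)=0$, $\psi'(0)=p$ and $\psi''=\psi'(1-\psi')\le1/4$. Hence $\mathbb{E}\,e^{t(Z-np)}=e^{n(\psi(t)-pt)}\le e^{nt^2/8}$ for all real $t$. For $\varepsilon>0$, Markov's inequality with $t=\pm4\varepsilon$ gives
\[
P(|Z-np|>n\varepsilon)\le2e^{-2n\varepsilon^2}.
\]
For $\varepsilon=r_n/3$ the right side equals $2n^{-50/9}\le2n^{-5}$. If $E_n$ fails, then $|C_n-C|>r_n$ at some grid point, and one of the three terms in \eqref{eq:three} exceeds $nr_n/3$ there. There are fewer than $n^2$ grid points, so $E_n$ fails with probability at most $3n^2\cdot2n^{-5}=6/n^3$.\qed

\end{document}
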